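# Signed Minimum Factor Distance and Its Application to a Polynomial Inverse Counting Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

Large graphs are often compared through small random subgraphs. The inverse counting lemma justifies this practice, but it needs subgraphs with $\exp(O(\varepsilon^{-2}))$ nodes to separate two graph models at cut distance $\varepsilon$. We prove that $O(\varepsilon^{-4}\log(1/\varepsilon))$ nodes suffice. For models generated by a difference of two bounded positive semi-definite kernels, $O(\varepsilon^{-2}\log^4(1/\varepsilon))$ nodes suffice at any rank, which is optimal up to the logarithm. The proof builds on the minimum factor distance of Fan (2025), which compares distributions of spectral factors after an orthogonal alignment. That distance can vanish on very different graphs. We define a signed version, show that it is polynomially equivalent to the cut distance, and show that an alignment of two typical samples extends to the models behind them.

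## 1. Introduction

Graph comparison underlies classification, retrieval and clustering (Grohe, 2024). Global methods align the two graphs, by a bijection or by a coupling of their nodes (Breitung et al., 2026). Local methods compare the statistics of small subgraphs. For dense graphs the standard global measure is the cut distance $\delta_\square$, and a central theorem of graph limit theory says that the two approaches define the same topology.

The difficult direction is the *inverse counting lemma* (Borgs et al., 2008; Lovász, 2012, Lemmas 10.31 and 10.32). If the $n$-node samples of two graphons have similar laws, then $\delta_\square=O(1/\sqrt{\log n})$. Its proof approximates each graphon by one sample, and the logarithmic rate of that step is optimal (Klopp & Verzelen, 2019). Polynomial sample sizes are known for particular parameters such as Max-Cut (Alon et al., 2003; Bender & Krauthgamer, 2026). A graphon with $q$ blocks is determined exactly by its $O(q^2)$-node statistics (Grzesik et al., 2024), but approximating a general graphon takes exponentially many blocks (Conlon & Fox, 2012). We know of no earlier polynomial bound in the inverse counting lemma.

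Another approach factorizes each adjacency matrix and compares the two point clouds up to an orthogonal map. Fan (2025) defines the minimum factor distance (MFD) in this way, sketches a variant based on the earth mover's distance, and leaves open whether MFD separates graphs. Related statistics give two-sample tests at fixed rank (Tang et al., 2017; Agterberg et al., 2020). Szegedy (2011) describes cut convergence through eigenfunctions. Closest to our distance is the orthogonal Wasserstein distance of Lei (2021), which uses signed factors and bounds the cut distance of trace-class graphons.

We use factor alignment to avoid the logarithmic step. A cloud in $d$ dimensions may need exponentially many points to describe, whereas an alignment has only $d^2$ parameters. Our contributions are as follows.

- We show that MFD does not separate graphs, and define a signed factor distance (SFD) satisfying $\delta_\square/2\le\mathrm{SFD}\le6\sqrt{\delta_\square}$.
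- We prove the inverse counting lemma with rate $(\log n/n)^{1/4}$ for all graphons.
- For bounded indefinite kernels we obtain the rate $\log^2 n/\sqrt n$, and show that $1/\sqrt n$ cannot be beaten.

| Models | Classical bound | This work | Lower bound |
|---|---|---|---|
| All graphons | $\exp(O(\varepsilon^{-2}))$ | $O(\varepsilon^{-4}\log\frac1\varepsilon)$ | $\Omega(\varepsilon^{-2})$ |
| Bounded indefinite kernels | $\exp(O(\varepsilon^{-2}))$ | $O(\varepsilon^{-2}\log^4\frac1\varepsilon)$ | $\Omega(\varepsilon^{-2})$ |

Table 1: Number of sampled nodes needed to distinguish two given graphons at cut distance $\varepsilon$.

## 2. Methodology

We write $|\cdot|$ for Hilbert space norms and $\|\cdot\|$ for the operator norm. The letters $C,c$ denote positive absolute constants that may change from line to line. Proofs are in Appendix A.

### 2.1. Motivation

A *graphon* is a symmetric measurable function $U:[0,1]^2\to[0,1]$. Every graph defines a step graphon. The sample $\mathbb G(n,U)$ is obtained by drawing independent uniform points $x_1,\dots,x_n$ and joining each pair $i\ne j$ independently with probability $U(x_i,x_j)$. The cut distance is

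$$\delta_\square(U,W)=\inf_\pi\sup_{g,h}\left|\iint g(z)h(\tilde z)\big(U(x,\tilde x)-W(y,\tilde y)\big)\,d\pi(z)\,d\pi(\tilde z)\right|.\tag{1}$$

Here $z=(x,y)$, the measure $\pi$ is a coupling of two uniform variables, and $g,h$ take values in $[0,1]$. Allowing values in $[-1,1]$ increases the supremum by a factor of at most $4$.

MFD depends on a self-looped adjacency matrix $A$ only through $(A^2)^{1/2}$. This can lose the most basic structure of a graph.

**Proposition 2.1.** *Let $G_1$ consist of two $m$-cliques joined by a perfect matching, and let $G_2=K_{m,m}$. Then the full-rank MFD of $G_1$ and $G_2$ is zero for every kernel, while $\delta_\square(G_1,G_2)\ge c$ for large $m$.*

### 2.2. Signed Factor Distance

View $U$ as an integral operator, with nonzero eigenvalues $\lambda_j$ and orthonormal eigenfunctions $e_j=\lambda_j^{-1}Ue_j$. Then $\sum_j\lambda_j^2\le1$. Define

$$\Lambda_U=\operatorname{diag}(\lambda_j),\qquad\Phi_U(x)=(\lambda_je_j(x))_j\in\ell^2,$$

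both padded with infinitely many zero coordinates. Bessel's inequality gives $|\Phi_U(x)|\le1$ for every $x$.

For maps $a,b$ from $[0,1]$ to a Hilbert space, put

$$\mathrm T(a,b)=\inf_\pi\sup_{|u|\le1}\mathbb E_\pi|\langle u,a(x)-b(y)\rangle|.$$

This is a first-moment version of the subspace robust transport cost of Paty & Cuturi (2019).

**Definition 2.2 (SFD).** With $R$ ranging over the orthogonal operators on $\ell^2$,

$$\mathrm{SFD}(U,W)=\inf_R\Big\{\|R\Lambda_U-\Lambda_WR\|+\mathrm T(R\Phi_U,\Phi_W)\Big\}.$$

The first term charges for mixing different eigenvalues, including those of opposite sign. The value does not depend on the eigenbases or on the order of the coordinates, and it is at most $4$.

**Theorem 2.3 (Equivalence).** *SFD is a pseudo-metric, and*

$$\tfrac12\delta_\square(U,W)\le\mathrm{SFD}(U,W)\le6\sqrt{\delta_\square(U,W)}.$$

Thus SFD vanishes exactly when the cut distance does.

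### 2.3. SFD from Small Samples

Define the truncated energy

$$\mathcal E_\tau(U)=\sum_{|\lambda_j|>\tau}|\lambda_j|.$$

For a self-looped graph, $\mathcal E_0$ is the mean squared length of the factor columns used by MFD. Set

$$r_n(U,W)=\frac{\log^2n}{\sqrt n}+\inf_{\tau>0}\left\{\tau+\big(\mathcal E_\tau(U)+\mathcal E_\tau(W)\big)\sqrt{\frac{\log n}n}\right\}.$$

The following is our main result. We identify graphs with their adjacency matrices.

**Theorem 2.4.** *For all graphons $U,W$ and all $n\ge2$, there are sets $\mathcal A,\mathcal B$ of graphs on $[n]$ such that $\mathbb P(\mathbb G(n,U)\in\mathcal A)\ge0.9$, $\mathbb P(\mathbb G(n,W)\in\mathcal B)\ge0.9$, and*

$$\mathrm{SFD}(U,W)\le C\Big(r_n(U,W)+\frac{\log n}{n}\|A-B\|\Big)\qquad\text{for all }A\in\mathcal A,\ B\in\mathcal B.$$

*In particular, if the laws of $\mathbb G(n,U)$ and $\mathbb G(n,W)$ have total variation distance less than $0.8$, then $\delta_\square(U,W)\le Cr_n(U,W)$.*

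The proof does not approximate the factor distributions by their samples. Instead, for each candidate alignment it fixes in advance one function that witnesses the transport cost, as in minimum distance estimation (Yatracos, 1985). This is done separately at each eigenvalue scale $t$. If about $d$ eigenvalues exceed $t$ in magnitude, there are $n^{O(d^2)}$ witnesses, each with standard deviation $O(t)$. Their sampling error is $O(td\sqrt{\log n/n})$, and summing over the scales produces the energy.

Let $t(F,U)$ denote the homomorphism density of $F$ in $U$.

**Corollary 2.5 (Polynomial inverse counting lemma).** *Suppose that the $n$-node samples of $U$ and $W$ have total variation distance less than $0.8$. This holds, for example, if $|t(F,U)-t(F,W)|\le2^{-n^2}$ for all simple graphs $F$ on $n$ nodes.*

*(a) We have $\delta_\square(U,W)\le C(\log n/n)^{1/4}$.*

*(b) If $\mathcal E_0(U),\mathcal E_0(W)\le\kappa$, then $\delta_\square(U,W)\le C(\log^2n+\kappa\sqrt{\log n})/\sqrt n$.*

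Part (b) covers the indefinite kernel model of Fan (2025) whenever its feature maps are bounded. Indeed, if

$$U(x,\tilde x)=\langle\phi^+(x),\phi^+(\tilde x)\rangle-\langle\phi^-(x),\phi^-(\tilde x)\rangle,$$

the triangle inequality for the trace norm gives $\mathcal E_0(U)\le\mathbb E|\phi^+|^2+\mathbb E|\phi^-|^2$. No rank bound, eigenvalue gap or smoothness is required.

### 2.4. Comparison with Lower Bounds

**Theorem 2.6.** *For every $n\ge2$, the following exist.*

*(a) Two rank-one graphons at cut distance at least $c/\sqrt n$ whose $n$-node samples have total variation distance at most $1/2$.*

*(b) Two graphons at cut distance at least $c/\sqrt n$ whose $n$-node samples have identical laws.*

*(c) A graphon with $\mathcal E_0\le\sqrt2$ at cut distance at least $c/\log n$ from every $n$-node graph.*

Part (a) shows that Corollary 2.5(b) is optimal up to logarithms for fixed $\kappa\ge1$. Part (c) shows that approximation by a sample cannot give a polynomial rate, even at bounded energy.

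### 2.5. SFD for Large-Scale Clustering

Theorem 2.4 bounds how much of a graph must be read in order to assign it to a cluster.

**Corollary 2.7.** *Let $W_1,\dots,W_K$ be known graphons with pairwise cut distances at least $\varepsilon\in(0,1/2]$. Suppose that each of $N$ graphs is sampled from one of them, and let $\alpha\in(0,1/2]$. All assignments can be recovered with probability at least $1-\alpha$ from an induced subgraph of each graph on*

$$O\big(\varepsilon^{-4}\log(1/\varepsilon)\log(KN/\alpha)\big)$$

*nodes. At bounded energy, $O(\varepsilon^{-2}\log^4(1/\varepsilon)\log(KN/\alpha))$ nodes suffice.*

## 3. Conclusion

Orthogonal alignment of signed factors captures the cut distance. It reduces the subgraph size in the inverse counting lemma from exponential to polynomial, and gives the optimal exponent for bounded indefinite kernels.

Two limitations remain. For arbitrary graphons, we locate the optimal power of $1/\varepsilon$ only between $2$ and $4$. Also, our tests depend on both graphons, and we do not claim that they can be computed efficiently.

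## References

Agterberg, J., Tang, M., and Priebe, C. E. Nonparametric two-sample hypothesis testing for random graphs with negative and repeated eigenvalues. arXiv:2012.09828, 2020.

Alon, N., Fernandez de la Vega, W., Kannan, R., and Karpinski, M. Random sampling and approximation of MAX-CSPs. *J. Comput. Syst. Sci.*, 67, 2003.

Bender, I. and Krauthgamer, R. Optimal sample complexity for Max-Cut. arXiv:2611.03205, 2026.

Borgs, C., Chayes, J. T., Lovász, L., Sós, V. T., and Vesztergombi, K. Convergent sequences of dense graphs I. *Adv. Math.*, 219, 2008.

Breitung, J., Gervens, T., and Grohe, M. Graph similarity meets optimal transport. arXiv:2611.05048, 2026.

Conlon, D. and Fox, J. Bounds for graph regularity and removal lemmas. *Geom. Funct. Anal.*, 22, 2012.

Fan, J. Graph minimum factor distance and its application to large-scale graph data clustering. In *ICML*, 2025.

Grohe, M. Some thoughts on graph similarity. arXiv:2411.10182, 2024.

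Grzesik, A., Král', D., and Pikhurko, O. Forcing generalised quasirandom graphs efficiently. *Combin. Probab. Comput.*, 33, 2024.

Klopp, O. and Verzelen, N. Optimal graphon estimation in cut distance. *Probab. Theory Relat. Fields*, 174, 2019.

Lei, J. Network representation using graph root distributions. *Ann. Statist.*, 49, 2021.

Lovász, L. *Large Networks and Graph Limits*. AMS, 2012.

Oliveira, R. I. Sums of random Hermitian matrices and an inequality by Rudelson. *Electron. Commun. Probab.*, 15, 2010.

Paty, F.-P. and Cuturi, M. Subspace robust Wasserstein distances. In *ICML*, 2019.

Rudelson, M. and Vershynin, R. Sampling from large matrices: an approach through geometric functional analysis. *J. ACM*, 54, 2007.

Szegedy, B. Limits of kernel operators and the spectral regularity lemma. *European J. Combin.*, 32, 2011.

Tang, M., Athreya, A., Sussman, D. L., Lyzinski, V., and Priebe, C. E. A nonparametric two-sample hypothesis testing problem for random graphs. *Bernoulli*, 23, 2017.

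Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Yatracos, Y. G. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 13, 1985.

## A. Proof for Theorems

### A.1. Proof for Proposition 2.1

Let $J$ be the all-ones matrix. The self-looped adjacency matrices are

$$A_1=\begin{pmatrix}J&I\\I&J\end{pmatrix},\qquad A_2=\begin{pmatrix}I&J\\J&I\end{pmatrix}.$$

They have the same square, so the same factor serves for both graphs. Their triangle densities tend to $1/4$ and $0$, and triangle densities differ by at most $3\delta_\square$. □

### A.2. Proof for Theorem 2.3

Symmetry follows by replacing $R$ with $R^\top$. The triangle inequality follows by composing the alignments and gluing the couplings.

*Lower bound.* Fix $R$ and $\pi$, and put $T=\sup_{|u|\le1}\mathbb E_\pi|\langle u,R\Phi_U(x)-\Phi_W(y)\rangle|$. For $|g|\le1$ let $\alpha_g=(\mathbb E_\pi[g\,e_j(x)])_j$, with zeros in the padding coordinates. Define $\beta_g$ in the same way for $W$.

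Bessel's inequality gives $|\alpha_g|,|\beta_g|\le1$. Moreover,

$$|R\Lambda_U\alpha_g-\Lambda_W\beta_g|=\big|\mathbb E_\pi[g\,(R\Phi_U-\Phi_W)]\big|\le T.$$

The integral in (1) equals

$$\begin{aligned}\langle\alpha_g,\Lambda_U\alpha_h\rangle-\langle\beta_g,\Lambda_W\beta_h\rangle={}&\langle R\alpha_g,R\Lambda_U\alpha_h-\Lambda_W\beta_h\rangle+\langle(\Lambda_WR-R\Lambda_U)\alpha_g,\beta_h\rangle\\&+\langle R\Lambda_U\alpha_g-\Lambda_W\beta_g,\beta_h\rangle.\end{aligned}$$

Its absolute value is at most $2T+\|R\Lambda_U-\Lambda_WR\|$.

*Upper bound.* Fix $\pi$, and let $\delta$ be the supremum in (1). Regard $U$ and $W$ as kernels on $([0,1]^2,\pi)$, and extend their operators by zero to $\mathcal H=L^2(\pi)\oplus\ell^2$.

Choose unitary maps $V_U,V_W:\mathcal H\to\ell^2$ that send the eigenfunctions to the corresponding coordinate vectors, and the null spaces onto the padding coordinates. For $R=V_WV_U^*$ we have $\|R\Lambda_U-\Lambda_WR\|=\|U-W\|$. Almost surely,

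$$R\Phi_U(x)-\Phi_W(y)=V_W\big[(U-W)(z,\cdot)\big].$$

Hence $\mathbb E_\pi\langle u,R\Phi_U-\Phi_W\rangle^2=|(U-W)V_W^*u|^2$, and so $\mathrm{SFD}\le2\|U-W\|$.

On complex functions, $U-W$ has norm at most $8\delta$ from $L^\infty$ to $L^1$, and at most $1$ from $L^1$ to $L^\infty$. The Riesz–Thorin theorem gives $\|U-W\|\le\sqrt{8\delta}$. □

### A.3. Proof for Theorem 2.4

Since $\mathrm{SFD}\le4$, we may assume that $n$ exceeds an absolute constant. Put $\eta=\sqrt{\log n/n}$. We use two standard facts.

**(F1)** Let $Z_1,\dots,Z_n$ be i.i.d. vectors in a separable Hilbert space, with $|Z_i|\le b$ and $\|\mathbb EZ_i\otimes Z_i\|\le\sigma^2$. With probability at least $1-n^{-3}$,

$$\Big\|\frac1n\sum_iZ_i\otimes Z_i-\mathbb EZ_1\otimes Z_1\Big\|\le C_1(\sigma b\eta+b^2\eta^2),$$

where $C_1\ge1$ is absolute (Oliveira, 2010, Lemma 1). The bound does not involve the dimension, so it passes to Hilbert spaces by projection.

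**(F2)** A symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and bounded by $1$ has expected norm at most $C\sqrt n$ (Vershynin, 2018, Corollary 4.4.8).

**Notation.** Let $t_0$ be the smallest power of two that is at least $8C_1\eta$. Let $\mathcal T=\{t_0,2t_0,\dots,1/2\}$, so that $|\mathcal T|\le\log n$.

At most $t_0^{-2}\le n$ eigenvalues of $U$ exceed $t_0$ in magnitude. List them in an $n\times n$ diagonal matrix $\Lambda$, and list their eigenfunctions in a vector $e(x)\in\mathbb R^n$, padding both with zeros. Put $\varphi(x)=\Lambda e(x)$.

For $t\ge t_0$, let $P_t$ be the projection onto the coordinates with $|\lambda_j|>t$. Let $d_t$ be its rank, and let $D_t=P_t-P_{2t}$. Then

$$P_1=0,\qquad\mathbb E\,e(x)e(x)^\top=P_{t_0},\qquad|\varphi(x)|\le1,\qquad|P_te(x)|\le1/t.$$

For a sample $\mathbf x=(x_1,\dots,x_n)$, let $S$ be the matrix with rows $e(x_i)^\top/\sqrt n$. Primes denote the same objects for $W$ and its sample $\mathbf y$.

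#### Step 1: Aligning a sample with its graphon

**Lemma A.1.** *Let $A=\mathbb G(n,U)$ be generated from $\mathbf x$. With probability at least $0.95$, we have $\|S\|\le\sqrt2$ and there is an orthogonal matrix $Q$ with*

$$\|A/n-Q\Lambda Q^\top\|\le\theta_0,\qquad\|A/n-Q\Lambda S^\top\|\le\theta_0.$$

*Here $\theta_0=C_2\log n/\sqrt n$ for an absolute constant $C_2\ge1$.*

*Proof.* Apply (F1) to $P_te(x_i)$. Outside an event of probability $n^{-2}$,

$$\|P_tS^\top SP_t-P_t\|\le\epsilon_t:=2C_1\eta/t\le1/4\qquad\text{for all }t\in\mathcal T.\tag{2}$$

In particular, $\|S\|\le\sqrt2$.

We construct $Q$ by orthogonalizing the blocks of $S$ in order of decreasing eigenvalue magnitude. Let $\Pi_t$ be the projection onto the range of $SP_{2t}$. For a unit vector $v$ in the range of $D_t$ and any $w$ in the range of $P_{2t}$, (2) gives

$$|\langle Sv,Sw\rangle|\le\epsilon_t|w|\le2\epsilon_t|Sw|.$$

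Therefore $|\Pi_tSv|\le2\epsilon_t$, and $|(I-\Pi_t)Sv|^2$ lies in $[1-2\epsilon_t,1+2\epsilon_t]$.

Let $Q_t$ be the polar factor of $(I-\Pi_t)S$ on the range of $D_t$. It is an isometry, and it is within $4\epsilon_t$ of $S$ on that range. Its image is the orthogonal complement of the range of $SP_{2t}$ in the range of $SP_t$. These images are mutually orthogonal, so the maps $Q_t$ extend to a single orthogonal matrix $Q$. Since $\|D_t\Lambda\|\le2t$,

$$\|(S-Q)\Lambda\|\le\Big(\sum_{t\in\mathcal T}(8t\epsilon_t)^2\Big)^{1/2}\le\frac{C\log n}{\sqrt n}.\tag{3}$$

Next we bound the part of $U$ that was discarded, using decoupling as in Rudelson & Vershynin (2007). Put

$$U_\circ(x,\tilde x)=U(x,\tilde x)-\langle e(x),\varphi(\tilde x)\rangle.$$

This kernel has operator norm at most $t_0$, rows of $L^2$ norm at most $1$, and entries bounded by $2/t_0$.

Let $H$ have entries $U_\circ(x_i,x_j)$ off the diagonal and zeros on it. Let $\tilde H=(U_\circ(x_i,\tilde x_j))_{ij}$, where $\tilde{\mathbf x}$ is an independent sample. The matrix $H$ is four times the average of its restrictions to $J\times J^c$ over all subsets $J\subseteq[n]$. Each restriction is distributed as a submatrix of $\tilde H$. Hence $\mathbb E\|H\|\le4\,\mathbb E\|\tilde H\|$.

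By (F1), with probability at least $1-n^{-3}$,

$$\Big\|\frac1n\sum_iU_\circ(x_i,\cdot)\otimes U_\circ(x_i,\cdot)\Big\|\le C\eta^2.\tag{4}$$

Condition on a sample $\mathbf x$ satisfying (2) and (4). The columns $Z_j$ of $\tilde H/\sqrt n$ are then i.i.d., and

$$|Z_j|\le1+|S\varphi(\tilde x_j)|\le3.$$

Their second-moment matrix is the Gram matrix of the functions $U_\circ(x_i,\cdot)/\sqrt n$, whose norm is the left side of (4). A further application of (F1) gives $\|\tilde H\|/n\le C\eta$, with total failure probability $O(n^{-2})$. Since $\|\tilde H\|/n\le2/t_0$ always, we obtain $\mathbb E\|H\|/n\le C\eta$.

The matrix $A-nS\Lambda S^\top$ is the sum of $A-\mathbb E[A\mid\mathbf x]$, the matrix $H$, and a diagonal matrix with entries bounded by $1/t_0$. By (F2) and Markov's inequality,

$$\|A/n-S\Lambda S^\top\|\le C\eta$$

with probability at least $0.99$. Combining this with (3) and $\|S\|\le\sqrt2$ proves both estimates. □

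#### Step 2: The dual form of the transport cost

Call $\nu$ a *sliced seminorm* if $\nu(w)=\int|\langle u,w\rangle|\,d\rho(u)$ for a probability measure $\rho$ on the unit ball of $\mathbb R^n$. By Cauchy–Schwarz, for all matrices $M,M'$,

$$\mathbb E\,\nu(M\varphi(x))^2\le\|M\Lambda\|^2,\tag{5}$$

$$\frac1n\sum_i\nu\big(M\varphi(x_i)-M'\varphi'(y_i)\big)\le\|M\Lambda S^\top-M'\Lambda'S'^\top\|.\tag{6}$$

The analogue of (5) holds for $W$.

**Lemma A.2.** *For bounded measurable maps $a,b:[0,1]\to\mathbb R^n$,*

$$\mathrm T(a,b)=\sup_\psi\big\{\mathbb E\psi(a(x))-\mathbb E\psi(b(y))\big\},$$

*where $\psi$ ranges over the functions that are $1$-Lipschitz for some sliced seminorm.*

*Proof.* Every coupling of the laws of $a$ and $b$ lifts to a coupling of $x$ and $y$. These couplings of laws form a compact convex set, as do the measures $\rho$. The quantity $\iint|\langle u,w-\tilde w\rangle|\,d\rho(u)\,d\pi(w,\tilde w)$ is continuous and affine in each measure. The minimax theorem gives

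$$\mathrm T(a,b)=\sup_\nu\inf_\pi\mathbb E_\pi\nu(a-b).$$

Now apply Kantorovich–Rubinstein duality to each $\nu$. □

#### Step 3: Choosing the witnesses

Fix $t\in\mathcal T$ with $t\ge2t_0$. Let $\mathcal G_t$ consist of the functions $g:\mathbb R^n\to\mathbb R$ for which there are sliced seminorms $\nu_1,\nu_2$ with

$$|g(w)-g(\tilde w)|\le2\nu_1(w-\tilde w),\qquad|g(w)|\le\nu_2(D_t'w).\tag{7}$$

Define

$$\mathcal M_t=\{M:\ M=P_t'MP_{t/2},\ \ \|M\|\le1,\ \ \|D_t'M\Lambda\|\le3t\}.$$

By the volume bound, $\mathcal M_t$ contains a $1/n$-net $\mathcal N_t$ in operator norm with at most $(3n)^{d_t'd_{t/2}}$ elements. For $M\in\mathcal N_t$ put

$$\Gamma_t(M)=\sup_{g\in\mathcal G_t}\big\{\mathbb Eg(M\varphi(x))-\mathbb Eg(P_t'\varphi'(y))\big\}.$$

Finally, let $k_t=d_t'+d_{t/2}+1$.

**Lemma A.3.** *There are sets $\mathcal X,\mathcal Y\subseteq[0,1]^n$, each of measure at least $0.95$, with the following property. For all $\mathbf x\in\mathcal X$, all $\mathbf y\in\mathcal Y$, all $t$ as above and all $M\in\mathcal N_t$,*

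$$\Gamma_t(M)\le2\|M\Lambda S^\top-P_t'\Lambda'S'^\top\|+Ctk_t\eta+1/n.$$

*Proof.* For each pair $(t,M)$, choose one function $g\in\mathcal G_t$ that attains $\Gamma_t(M)$ up to $1/n$. This choice depends only on $U$, $W$ and $n$. By (5) and (7), both $g(M\varphi(x))$ and $g(P_t'\varphi'(y))$ have second moment at most $9t^2$.

Put $m_t=4k_t^2\log n$ and $h_t=t\sqrt{n/m_t}$. Let $\bar g$ be $g$ clipped to $[-h_t,h_t]$. Clipping preserves (7), and it changes each of the two expectations by at most

$$9t^2/h_t=9t\sqrt{m_t/n}.$$

By Bernstein's inequality, with probability at least $1-2e^{-m_t}$, the sample mean of $\bar g(M\varphi(x_i))$ differs from its expectation by at most

$$C\big(t\sqrt{m_t/n}+h_tm_t/n\big)\le Ctk_t\eta.$$

Let $\mathcal X$ be the event that this holds for all $(t,M)$. Since $|\mathcal N_t|\le e^{m_t/2}$, its complement has measure at most $\sum_t2e^{-m_t/2}\le2n^{-2}\log n$. Define $\mathcal Y$ in the same way from $\bar g(P_t'\varphi'(y_i))$.

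For every $\mathbf x\in\mathcal X$ and $\mathbf y\in\mathcal Y$, we conclude that

$$\Gamma_t(M)\le\frac1n\sum_i\big[\bar g(M\varphi(x_i))-\bar g(P_t'\varphi'(y_i))\big]+Ctk_t\eta+1/n.$$

Apply (7) and then (6). □

#### Step 4: Extending the alignment

Let $\mathcal A$ consist of the graphs $A$ for which some $\mathbf x\in\mathcal X$ satisfies the conclusion of Lemma A.1. Define $\mathcal B$ in the same way. Both sets have probability at least $0.9$.

Fix $A\in\mathcal A$ and $B\in\mathcal B$, together with corresponding samples and matrices $Q,Q'$. Put

$$R=Q'^\top Q,\qquad\theta=2\theta_0+\|A-B\|/n.$$

Lemma A.1 gives

$$\|R\Lambda-\Lambda'R\|\le\theta,\qquad\|R\Lambda S^\top-\Lambda'S'^\top\|\le\theta.\tag{8}$$

Fix $\tau>0$, and let $s$ be the smallest power of two that is at least $\max(2\tau,2t_0,\theta)$. We will prove

$$\mathrm{SFD}(U,W)\le C\Big(s+\theta\log n+\eta\big(\mathcal E_\tau(U)+\mathcal E_\tau(W)\big)\Big).\tag{9}$$

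This is trivial if $s>1/2$, so assume $s\in\mathcal T$.

*Localizing $R$.* For $t\in\mathcal T$ with $t\ge s$, put $X=P_t'R(I-P_{t/2})$. By (8), $\|\Lambda'X-X\Lambda\|\le\theta$. We also have $\|\Lambda'X\|\ge t\|X\|$ and $\|X\Lambda\|\le t\|X\|/2$. It follows that

$$\|X\Lambda\|\le t\|X\|/2\le\theta.$$

The matrix $P_t'RP_{t/2}$ belongs to $\mathcal M_t$, because $\|D_t'R\Lambda\|\le2t+\theta\le3t$. Choose $M_t\in\mathcal N_t$ within $1/n$ of it. Since $1/n\le\theta$,

$$\|(P_t'R-M_t)\Lambda\|\le2\theta.\tag{10}$$

By (8), (10) and $\|S\|\le\sqrt2$, we have $\|M_t\Lambda S^\top-P_t'\Lambda'S'^\top\|\le4\theta$. Lemma A.3 therefore gives

$$\Gamma_t(M_t)\le9\theta+Ctk_t\eta.\tag{11}$$

*Summing over the scales.* Let $\psi$ be $1$-Lipschitz for a sliced seminorm $\nu$, and put $g_t(w)=\psi(P_t'w)-\psi(P_{2t}'w)$. Then $g_t\in\mathcal G_t$, with

$$\nu_1(w)=\tfrac12\big(\nu(P_t'w)+\nu(P_{2t}'w)\big),\qquad\nu_2=\nu.$$

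Since $g_t=g_t\circ P_t'$, estimates (5), (10) and (11) yield

$$\mathbb Eg_t(R\varphi)-\mathbb Eg_t(\varphi')\le\Gamma_t(M_t)+4\theta\le13\theta+Ctk_t\eta.\tag{12}$$

We have the decomposition

$$\psi(w)=\psi(0)+\sum_{t\in\mathcal T,\ t\ge s}g_t(w)+\big[\psi(w)-\psi(P_s'w)\big].$$

The bracket is at most $\nu((I-P_s')w)$ in absolute value. By (5) and (8), its expected absolute value is at most $s+\theta$ for $w=R\varphi(x)$, and at most $s$ for $w=\varphi'(y)$.

Summing a geometric series for each eigenvalue, and using $s/2\ge\tau$, gives

$$\sum_{t\in\mathcal T,\ t\ge s}tk_t\le2\mathcal E_\tau(W)+4\mathcal E_\tau(U)+1.$$

We now sum (12) over at most $\log n$ scales and apply Lemma A.2. Since $\eta\le s$, this bounds $\mathrm T(R\varphi,\varphi')$ by the right side of (9).

*Restoring the small eigenvalues.* Order the coordinates of $\ell^2=\mathbb R^n\oplus\ell^2$ so that $\varphi$ and $\varphi'$ are the first components of $\Phi_U$ and $\Phi_W$. Use the alignment $R\oplus I$. The remaining eigenvalues have magnitude at most $t_0$, so they add at most $2t_0$ to each term in Definition 2.2. Together with (8), this proves (9).

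Finally, $s\le C(\tau+\theta)$ and $\theta_0\log n=C_2\log^2n/\sqrt n$. Taking the infimum over $\tau$ in (9) proves the first assertion.

If $\mathcal A$ and $\mathcal B$ are disjoint, the two sample laws have total variation distance at least $0.8$. Otherwise we may take $A=B$, and Theorem 2.3 gives $\delta_\square(U,W)\le Cr_n(U,W)$. □

### A.4. Proof for Corollary 2.5

By inclusion–exclusion,

$$\mathbb P(\mathbb G(n,U)=F)=\sum_{F'\supseteq F}(-1)^{|E(F')|-|E(F)|}\,t(F',U).$$

The condition on densities therefore bounds the total variation distance by $\frac12\,3^{\binom n2}2^{-n^2}\le\frac12$.

For (a), use $\mathcal E_\tau\le1/\tau$ and take $\tau=(\log n/n)^{1/4}$ in Theorem 2.4. For (b), let $\tau\to0$. □

### A.5. Proof for Theorem 2.6

For (a), take the indicators of $[0,p]^2$ and $[0,p']^2$, where $p=1/2$ and $p'=1/2+1/(4\sqrt n)$. Their edge densities differ by at least $1/(4\sqrt n)$, which bounds their cut distance from below. Each sample is the same function of $n$ independent Bernoulli variables, with mean $p$ or $p'$. The relative entropy between these product laws is at most $4n(p'-p)^2=1/4$. Pinsker's inequality completes the proof.

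For (b) and (c), let $m$ be a positive multiple of $10$. Given $\mathcal C\subseteq\{0,1\}^m$, define a step graphon $U_{\mathcal C}$ as follows. With probability $1/2$ a node is a uniform index $a\in[m]$. Otherwise it is a uniform word $\omega\in\mathcal C$. The value between $a$ and $\omega$ is $\omega_a$, and all other values are zero. Write $U$ for the graphon of the full cube.

We claim that every real step kernel $W$ with at most $2^{m/2+1}$ steps satisfies

$$\delta_\square(U,W)\ge c/\sqrt m.\tag{13}$$

This is a weak regularity lower bound of the kind proved by Conlon & Fox (2012). We give a direct argument.

Fix a coupling, and let $\delta$ be the supremum in (1). Define $v(\tilde y)\in\mathbb R^m$ by $v(\tilde y)_a=\mathbb E[W(y,\tilde y)\mid x=a]$. This vector takes at most $2^{m/2+1}$ values.

For $\sigma\in\{\pm1\}^m$, let $g$ equal $\sigma_a$ on index nodes and zero on word nodes. Optimizing over $|h|\le1$ gives

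$$4\delta\ge\frac1{4m}\,\mathbb E|\langle\sigma,\omega-v(\tilde y)\rangle|,$$

where the expectation is conditioned on $\tilde x$ being a word $\omega$. Averaging over $\sigma$ and applying Khintchine's inequality yields $\delta\ge(c/m)\,\mathbb E|\omega-v(\tilde y)|$.

A Hamming ball of radius $m/20$ contains at most $2^{0.29m}$ words, and $2^{0.79m+1}\le2^{m-1}$. Hence at least half of the words differ in more than $m/20$ coordinates from the rounding of every possible $v(\tilde y)$. For those words, $|\omega-v(\tilde y)|^2\ge m/80$. This proves (13).

For (b), take $m=10n$. The Gilbert–Varshamov bound gives a binary linear code of dimension $m/2$ and minimum distance greater than $n$. Let $\mathcal C$ be its dual. Any $n$ coordinates of a uniform word of $\mathcal C$ are independent and uniform. A sample contains at most $n$ indices, so $\mathbb G(n,U)$ and $\mathbb G(n,U_{\mathcal C})$ have the same law. The graphon $U_{\mathcal C}$ has $m+2^{m/2}\le2^{m/2+1}$ steps, so (13) applies.

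For (c), take $m=10\lceil\log_2n\rceil$. The rank of $U$ is at most $2m$, so $\mathcal E_0(U/\sqrt m)\le\sqrt2$. Apply (13) to $\sqrt m$ times the graphon of any $n$-node graph, and divide by $\sqrt m$. □

### A.6. Proof for Corollary 2.7

By Corollary 2.5, there is $n=O(\varepsilon^{-4}\log(1/\varepsilon))$ for which every two of the $n$-node sample laws have total variation distance at least $0.8$. Each pair therefore has a test whose error is at most $0.2$ under either model.

Split $\ell n$ nodes of a graph into $\ell$ groups of size $n$. The subgraphs induced on the groups are independent. Decide each pairwise comparison by majority vote, and output a model that wins all its comparisons. By Hoeffding's inequality, the true model loses a given comparison with probability at most $e^{-0.18\ell}$.

A union bound over $KN$ comparisons shows that $\ell=O(\log(KN/\alpha))$ suffices. At bounded energy, Corollary 2.5(b) allows $n=O(\varepsilon^{-2}\log^4(1/\varepsilon))$. □
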